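# KRIGING-BASED SEARCH AS A LIPSCHITZ RECURSION: A GOLDEN-RATIO SPEED LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pedrielli and Ng (2015) analyze kriging-based search as the noisy version of a deterministic recursion, which they take to be Lipschitz and linearly convergent. We determine how fast a recursion can converge when its update is Lipschitz in the past points and function values, with one constant for all iterations. Let $\varphi=(1+\sqrt5)/2$. For almost every path of the Gaussian-correlation model with an interior minimizer, the error of the $k$-th iterate exceeds $\exp(-Ck^\varphi)$ infinitely often. Conversely, we construct a Lipschitz recursion with error $O(\exp(-ck^\varphi))$ on bounded analytic objectives with an interior minimizer and quadratic growth, when the constants of this class are known. The exponent is the same in every dimension. More generally, in the same settings, if the iterates must converge at rate $\exp(-Ak^p)$ with $1<p<\varphi$, the optimal error of the best sampled point is $\exp(-\Theta(k^{1+1/p}))$.

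## 1 INTRODUCTION

Many simulation-optimization procedures arise by feeding sample averages to a method designed for exact function values. Their analysis then splits into two questions: how fast the exact method converges, and how strongly it reacts to errors in its input. Pasupathy et al. (2018) develop this approach for general stochastic recursions.

Pedrielli and Ng (2015) carry it over to kriging. They write the Efficient Global Optimization (EGO) algorithm of Jones et al. (1998) as a recursion driven by its entire history, and treat their eTSSO procedure as its stochastic counterpart. Their argument rests on Lipschitz dependence of the update on the visited points (their Lemma 1), a uniform bound on its response to simulation error (their Theorem 1), and linear convergence of the exact recursion.

This paper asks how far the linear rate can be improved while stability is retained. We express stability by requiring the update to be Lipschitz in both the points and the observed values. This is stronger than their Lemma 1 alone, which varies the points for a fixed objective. We do not claim that EGO has the property, since the maximizer of a Lipschitz criterion can jump. Our lower bounds concern every recursion that does have it.

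Fast rates are known when no stability is required. Bull (2011) gives polynomial bounds for EGO, which Vazquez and Petit (2026) improve to $\exp(-ck^{1/d}\log k)$ for the Gaussian kernel. De Freitas et al. (2012) obtain a nearly exponential rate at a nondegenerate optimum by branch and bound. On the line, interpolation methods converge doubly exponentially, with orders approaching $\varphi$ (Tamir 1976). There the number of correct digits grows almost like $\varphi^k$, whereas under our constraint it grows like $k^\varphi$.

Trade-offs between speed and stability have been proved for approximation from equispaced samples (Platte et al. 2011) and for empirical risk minimization (Chen et al. 2018). The closest precedent for our argument is Pearlmutter (2005). He observes, for a noisy quadratic, that queries approaching the optimum too quickly lose the leverage needed to locate it. We are not aware of earlier matching bounds for Lipschitz recursions with exact function values.

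The exponent has a short explanation. In $k$ steps, a Lipschitz recursion amplifies its data by at most $e^{O(k)}$. It can therefore extract a slope only from points farther than $e^{-O(k)}$ from the minimizer. If the iterates converge like $\exp(-k^p)$, there are $O(k^{1/p})$ such points, and each supplies $O(k)$ digits. Hence $p\le1+1/p$, that is, $p\le\varphi$. Theorem 1 proves this by adding artificial noise, so that the stochastic counterpart constrains the deterministic recursion. Theorem 2 attains the bound. Its main difficulty is that, in several dimensions, old samples are not aligned with the current estimate. We resolve this by transporting gradients along small triangles.

Section 2 fixes the terminology and Section 3 introduces the deterministic and stochastic problems. Section 4 proves the two theorems, Section 5 draws a consequence for simulation budgets, and Section 6 concludes.

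## 2 NOTATION AND TERMINOLOGY

The design space is $\mathbb X=[0,1]^d$. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the sum norm, and $e_i$ for the coordinate vectors. The coordinatewise projection $\Pi$ onto $\mathbb X$ is 1-Lipschitz. A history is a vector $H_k=(x_1,y_1,\dots,x_k,y_k)\in(\mathbb X\times\mathbb R)^k$, also measured in the maximum norm.

**Definition 1 (Lipschitz recursion)** Let $\kappa\ge1$ and let $M$ be a positive integer. A *$(\kappa,M)$-recursion* consists of a point $x_1\in\mathbb X$ and, for each $k\ge1$ and each word $\omega\in\{1,\dots,M\}^k$, a $\kappa$-Lipschitz map $F_\omega:(\mathbb X\times\mathbb R)^k\to\mathbb X$. A *run* on $f$ selects letters $\omega_1,\omega_2,\dots$ by any rule and sets
$$y_k=f(x_k),\qquad x_{k+1}=F_{\omega_1\cdots\omega_k}(H_k).$$

The basic case is $M=1$. Larger $M$ allows one discontinuous decision per step. A fixed initial design corresponds to constant maps.

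Let $x_k^*$ be the earliest point with the lowest value among $x_1,\dots,x_k$. For a global minimizer $x^*$, put
$$E_k=\|x_k-x^*\|,\qquad E_k^*=\|x_k^*-x^*\|.$$

**Definition 2 (Regular objectives)** For $B\ge4$, the class $\mathcal C_B$ consists of the functions $f:\mathbb X\to\mathbb R$ such that:

- $f$ extends holomorphically, with $|f|\le B$, to the points of $\mathbb C^d$ at distance less than 1 from $\mathbb X$;
- some $x^*(f)\in[1/B,1-1/B]^d$ satisfies $f(x)-f(x^*(f))\ge\|x-x^*(f)\|^2/B$ for all $x\in\mathbb X$.

These functions may have many local minima. By Cauchy's estimates, their derivatives of order at most three are bounded on $\mathbb X$ in terms of $B$ and $d$.

## 3 PRELIMINARIES

### 3.1 Deterministic Problem

We minimize $f$ over $\mathbb X$ from exact values. Pedrielli and Ng (2015) write the search as $x_{k+1}=x_k^*+h(H_k)$. If $h$ is $\kappa$-Lipschitz for every $k$, this is a $(1+\kappa,2)$-recursion. Indeed, let $\omega_k$ record whether $x_k$ became the best point. Given the word, $x_k^*$ is a fixed entry of the history, and we take $F_\omega=\Pi(x_k^*+h)$.

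Let $K_\theta(x)=\exp(-\sum_j\theta_jx_j^2)$ with all $\theta_j>0$. For $\tau>0$, $0<\beta\le1$ and a real entire function $f_0$, consider
$$f=f_0+\sum_{\nu\in\mathbb N_0^d}\zeta_\nu\psi_\nu,\qquad
\psi_\nu(x)=\tau\beta^{|\nu|}\sqrt{\frac{(2\theta)^\nu}{\nu!}}\;x^\nu K_\theta(x),\tag{1}$$
where the $\zeta_\nu$ are independent standard normal variables. The paths are almost surely entire.

For $\beta=1$ and constant $f_0$, (1) is the kriging model with covariance $\tau^2K_\theta(x-x')$. The $\psi_\nu$ then form an orthonormal basis of its reproducing kernel Hilbert space $\mathcal H$ (Steinwart et al. 2006). For $\beta<1$, the difference $f-f_0$ lies in $\mathcal H$ almost surely, and in any ball of $\mathcal H$ about zero with positive probability.

Let $\mathcal U$ be the space of finite sums $u=\sum u_\nu\psi_\nu$, with norm $\|u\|_{\mathcal U}=(\sum u_\nu^2)^{1/2}$. It is dense in $C^2(\mathbb X)$. Hence, with positive probability, $f$ has a unique minimizer which is interior and has positive definite Hessian. Every such path belongs to $\mathcal C_B$ for all large $B$.

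### 3.2 Stochastic Problem

For a fixed word, the *stochastic counterpart* of a recursion applies the same maps to noisy observations $Y_i$ and produces points $X_i$, with $X_1=x_1$. Let $\Delta_i$ be the distance between the exact and noisy histories of length $i$, with $\Delta_0=0$. Then $\|X_i-x_i\|\le\kappa\Delta_{i-1}$. If $L_i\ge1$ bounds $\|\nabla f\|_1$ on the segment from $x_i$ to $X_i$, it follows that
$$\Delta_i\le\kappa L_i\Delta_{i-1}+|Y_i-f(X_i)|.\tag{2}$$

## 4 MAIN RESULTS

### 4.1 Lower Bound

**Assumption 1** The objective follows (1), and a $(\kappa,M)$-recursion is fixed before it is drawn.

This assumption holds throughout Section 4.1. We first bound the probability that a noisy run comes close to a stationary point.

**Lemma 1** Fix a word of length $k-1$ and $\eta>0$. Let $Y_i=f(X_i)+\eta\xi_i$, where the $\xi_i$ are standard normal, independent of each other and of $f$. Let $\mathscr F=\sigma(Y_1,\dots,Y_{k-1})$. For $t>0$ and any $u\in\mathcal U$ with $\|\nabla u(X_k)\|_1=1$, possibly chosen after seeing these data,
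$$\Pr\{\|\nabla f(X_k)\|\le t\mid\mathscr F\}\le d\,t\Big(\|u\|_{\mathcal U}+\eta^{-1}\sum_{i<k}|u(X_i)|\Big).$$

*Proof.* Each point is a function of earlier observations, so the likelihood is that of a fixed design. Given $\mathscr F$, the derivative $\partial_jf(X_k)$ is therefore normal with the kriging variance
$$s_j^2=\min_{w\in\mathbb R^{k-1}}\Big\{\sum_\nu\Big(\partial_j\psi_\nu(X_k)-\sum_iw_i\psi_\nu(X_i)\Big)^2+\eta^2\sum_iw_i^2\Big\}.$$
The minimizing weights satisfy $|w_i|\le s_j/\eta$. By Cauchy–Schwarz they also satisfy $|\partial_ju(X_k)-\sum_iw_iu(X_i)|\le s_j\|u\|_{\mathcal U}$. Thus
$$|\partial_ju(X_k)|\le s_j\Big(\|u\|_{\mathcal U}+\eta^{-1}\sum_i|u(X_i)|\Big).$$
The left side is at least $1/d$ for some $j$. Finally, a normal variable with standard deviation $s_j$ falls in $[-t,t]$ with probability at most $t/s_j$. □

The next lemma supplies $u$. Its norm is governed by the number of distant points.

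**Lemma 2** There is $C_0\ge2$, depending only on $d,\theta,\tau,\beta$, with the following property. Let $z,x_1,\dots,x_{k-1}\in\mathbb X$ and $0<h<1$. Suppose that at most $N<k$ indices satisfy $\|x_i-z\|>h$, and put $n=\lfloor N/d\rfloor$. Then some $u\in\mathcal U$ satisfies
$$\|\nabla u(z)\|_1=1,\qquad \max_{i<k}|u(x_i)|\le C_0k^2h,\qquad \|u\|_{\mathcal U}\le(C_0k)^{2n+2}h^{-n}.$$

*Proof.* Put $v_i=x_i-z$. If $w$ is uniform on $[-1/d,1/d]^d$, then $|w^Tv_i|<\|v_i\|/(2dk)$ has probability at most $1/(2k)$. We can therefore fix $w$ with $\|w\|_1\le1$ such that the numbers $t_i=w^Tv_i$ satisfy
$$|t_i|\le\|v_i\|\le2dk|t_i|\qquad(i<k).$$

Since $d(n+1)>N$, there are $a_0,\dots,a_n\in\mathbb R^d$, not all zero, with
$$\sum_{j=0}^n(a_j^Tv_i)\,t_i^j=0\quad\text{whenever }|t_i|>h.\tag{3}$$
Choose $s$ maximizing $\|a_s\|_1h^s$, and rescale so that $\|a_s\|_1=1$. Then $\|a_j\|_1\le h^{s-j}$ for every $j$. Define
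$$P(v)=\sum_{j=s}^n(a_j^Tv)(w^Tv)^{j-s},$$
so that $P(0)=0$ and $\nabla P(0)=a_s$. For $v_i\ne0$ and every $0\le j\le n$,
$$|(a_j^Tv_i)\,t_i^{j-s}|\le2dkh\,(|t_i|/h)^{j-s+1}.$$
If $|t_i|\le h$, each term with $j\ge s$ is thus at most $2dkh$. If $|t_i|>h$, then (3) expresses $P(v_i)$ as minus the sum of the terms with $j<s$, and each of those is at most $2dkh$. In both cases $|P(v_i)|\le2dk^2h$.

Take $u(x)=P(x-z)K_\theta(x)/K_\theta(z)$, which has the first two properties. As a polynomial in $x$, $P(x-z)$ has degree at most $n+1\le k$, and the absolute values of its coefficients sum to at most $2^{n+1}kh^{-n}$. By (1), $\|x^\nu K_\theta\|_{\mathcal U}\le(Ck)^{(n+1)/2}$ for $|\nu|\le n+1$, with $C$ depending only on the model parameters. The third property follows. □

We now return to exact observations. For a run and a minimizer $x^*$, define
$$N_k(\gamma)=\#\{i<k:E_i>e^{-\gamma k}\},\qquad L=\max\Big\{1,\limsup_{i\to\infty}\|\nabla f(x_i)\|_1\Big\}.$$

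**Lemma 3** Almost surely, for every run, every interior minimizer and every $\gamma>\log(M\kappa L)$,
$$\log(1/E_k)\le\gamma k\,\big(N_k(\gamma)/d+1\big)\quad\text{for all large }k.\tag{4}$$

*Proof.* Fix rationals $\gamma_0>0$ and $\gamma_1>\gamma_0+\log M$, and one noise sequence $(\xi_i)$. For large $k$ and $0\le N<k$, set
$$h=2e^{-\gamma_1k},\qquad \epsilon=\big(e^{-\gamma_1k}(C_0k)^{-2}\big)^{\lfloor N/d\rfloor+1},\qquad\eta=\epsilon e^{-\gamma_0k}.$$
For each word $\omega$ of length $k-1$, consider the noisy run with this $\eta$. Let $\mathcal B(k,N,\omega)$ be the event that $\|\nabla f(X_k)\|\le k\epsilon$ and that at most $N$ indices $i<k$ satisfy $\|X_i-X_k\|>h$. The second condition is $\mathscr F$-measurable, so Lemmas 1 and 2 give
$$\Pr\mathcal B(k,N,\omega)\le dk\,e^{-\gamma_1k}+2dC_0k^4e^{-(\gamma_1-\gamma_0)k}.$$
This remains summable in $k$ after multiplication by $kM^k$, which bounds the number of pairs $(N,\omega)$. By Borel–Cantelli and Fubini, almost every $f$ admits a noise realization with two properties: for each rational pair only finitely many of these events occur, and $\max_{i\le k}|\xi_i|\le k$ for all large $k$.

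Fix such an $f$ and realization, a run, an interior minimizer and $\gamma$. Choose the rationals so that
$$\log(\kappa L)<\gamma_0,\qquad\gamma_0+\log M<\gamma_1<\gamma.$$
Take $N=N_k(\gamma_1)$ and the word used by the exact run.

Let $L_i$ be the larger of 1 and the maximum of $\|\nabla f\|_1$ within distance $\delta_0$ of $x_i$. For small enough $\delta_0>0$, uniform continuity gives $\limsup_i\kappa L_i<e^{\gamma_0}$. For large $k$, induction in (2) then yields
$$\Delta_i\le ik\eta\prod_{j\le i}\kappa L_j\le\epsilon\qquad(i\le k).$$
The use of $L_i$ at each step is justified because $\kappa\epsilon\le\delta_0$.

Suppose that $E_k\le\epsilon$. Then $\|X_k-x^*\|\le2\epsilon$. Since $\nabla f(x^*)=0$, we get $\|\nabla f(X_k)\|\le k\epsilon$ for large $k$. Moreover, each $i<k$ with $E_i\le e^{-\gamma_1k}$ satisfies $\|X_i-X_k\|\le e^{-\gamma_1k}+3\epsilon\le h$. Thus $\mathcal B(k,N,\omega)$ occurs, which is possible only finitely often. For all large $k$ we therefore have
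$$\log(1/E_k)\le\big(\gamma_1k+2\log(C_0k)\big)\big(N_k(\gamma_1)/d+1\big).$$
Since $\gamma_1<\gamma$ and $N_k(\gamma_1)\le N_k(\gamma)$, this implies (4). □

**Theorem 1 (Speed limit)** Let Assumption 1 hold and put $\lambda=\log(M\kappa)$. Almost surely, the following hold for every run and every interior minimizer.

*(i)* With $L_f=\max\{1,\max_{\mathbb X}\|\nabla f\|_1\}$,
$$\limsup_{k\to\infty}\frac{\log(1/E_k^*)}{k^2}\le\frac{\lambda+\log L_f}{d}.$$

*(ii)* If $E_k=O(e^{-Ak^p})$ for some $A>0$ and $p\ge1$, then
$$\limsup_{k\to\infty}\frac{\log(1/E_k^*)}{k^{1+1/p}}\le\frac\lambda d\Big(\frac\lambda A\Big)^{1/p}.$$

*(iii)* The iterates satisfy
$$\liminf_{k\to\infty}\frac{\log(1/E_k)}{k^\varphi}\le\lambda\,d^{-1/\varphi}.$$

Parts (i) and (ii) also hold with $E_k$ in place of $E_k^*$.

*Proof.* We first treat $E_k$. Part (i) follows from (4), since $N_k(\gamma)\le k$ and $L\le L_f$. In (ii) the iterates converge to $x^*$, so $L=1$. The assumed rate gives $N_k(\gamma)\le(1+o(1))(\gamma k/A)^{1/p}$. Insert this in (4) and let $\gamma\downarrow\lambda$.

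Next, almost surely no $E_i$ vanishes. To see this, apply Lemma 3, for each $i$, to the recursion that agrees with the given one up to $x_i$ and then repeats $x_i$ forever. Since $E_k^*\ge\min_{i\le k}E_i$, both bounds pass to $E_k^*$.

Finally, suppose the lower limit in (iii) exceeds some $A>\lambda d^{-1/\varphi}$. Apply (ii) to $E_k$ with $p=\varphi$. Because $1+1/\varphi=\varphi$, we obtain $A\le\lambda^\varphi A^{-1/\varphi}/d$. This says $A^\varphi\le\lambda^\varphi/d$, a contradiction. □

The theorem also gives examples in the Hilbert space setting of Bull (2011). Let $f_0\in\mathcal H$ have a unique minimizer, lying in the interior, and take $\beta<1$. Then every ball of $\mathcal H$ about $f_0$ contains an objective with an interior minimizer for which (i)–(iii) hold.

### 4.2 A Recursion Attaining the Bound

**Assumption 2** The objective belongs to $\mathcal C_B$ for a known $B$, and $\kappa>1$.

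From here on $M=1$. The first lemma turns a stability inequality into a sequence of $\kappa$-Lipschitz steps. It uses the extension formula of McShane (1934).

**Lemma 4** Suppose the first $k$ steps of a recursion are defined, and write $H_k(f)$ for their history on $f$. Assume that $S\ge1$ and
$$\|x^*(f)-x^*(g)\|\le S\|H_k(f)-H_k(g)\|+\varepsilon\qquad(f,g\in\mathcal C_B).\tag{5}$$
Let $c$ be the sampled point with a given index. The recursion can be continued for a fixed number of steps, at most $2\log S/\log\kappa+C_\kappa$, so that its last point $c'$ satisfies $\|c'-x^*(f)\|\le\varepsilon$ for all $f\in\mathcal C_B$. All new points lie on the segment $[c,c']$, and $C_\kappa$ depends only on $\kappa$.

*Proof.* Define $G=\Pi\circ\widetilde G$, where
$$\widetilde G_j(H)=\inf_{g\in\mathcal C_B}\{x_j^*(g)+S\|H-H_k(g)\|\}.$$
This map is $S$-Lipschitz. By (5), $x_j^*(f)-\varepsilon\le\widetilde G_j(H_k(f))\le x_j^*(f)$, so $c'=G(H_k)$ has the required accuracy.

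Put $s=(1+\kappa)/2\ge\sqrt\kappa$, and let $t$ be the least nonnegative integer with $s^t\ge S/(\kappa-1)$. Sample
$$z_0=(1-s^{-t})c+s^{-t}G(H_k),\qquad z_{j+1}=\Pi\big(sz_j-(s-1)c\big)\quad(0\le j<t).$$
As functions of the history, these points have Lipschitz constants at most $1+s^{-t}S\le\kappa$ and $2s-1=\kappa$, respectively. Along a run, $z_j=c+s^{j-t}(c'-c)$, so $z_t=c'$. □

To verify (5), we control derivatives along lines by classical interpolation estimates.

**Lemma 5** Let $\chi$ be holomorphic on the unit disc, with $|\chi|\le2B$. Let $0<r\le1/8$ and $J\ge1$, and suppose $|\chi(jr/J)|\le\Delta$ for $j=0,\dots,J$. Put $T=17^J\Delta+3B(4r)^{J+1}$. Then $|\chi'|\le T/r$ and $|\chi''|\le2T/r^2$ on $[-r,r]$.

*Proof.* On the disc $|t|\le2r$, the Lagrange interpolant is bounded by
$$\Delta\sum_{j=0}^J\frac{(3J)^J}{j!(J-j)!}=\Delta\frac{(6J)^J}{J!}\le17^J\Delta.$$
Hermite's contour formula bounds the remainder there by $2B(1-2r)^{-1}(3r/(1-r))^{J+1}\le3B(4r)^{J+1}$. So $|\chi|\le T$ on this disc, and Cauchy's estimates finish the proof. □

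The next lemma transports a gradient between two points, using only second derivatives along lines of *fixed* directions. This restriction matters because the direction between two nearby points is a badly conditioned function of them.

For $c,c'\in\mathbb X$, let $w_i$ take its first $i$ coordinates from $c'$ and the others from $c$, so that $w_0=c$ and $w_d=c'$. Let $\mathcal T(c,c')$ be the following list of $2d^2-d$ pairs of a base point and a direction, with repetitions kept:
$$(w_{i-1},e_j)\quad(1\le i,j\le d),\qquad(w_i,e_j-e_i)\quad(1\le i,j\le d,\ j\ne i).$$

**Lemma 6** Let $u$ be smooth, with $|\frac{d^2}{dt^2}u(w+tv)|\le V$ for all $(w,v)\in\mathcal T(c,c')$ and $|t|\le\|c'-c\|$. Then
$$\|\nabla u(c')-\nabla u(c)\|\le\tfrac32\,dV\|c'-c\|.$$

*Proof.* Fix $i$ and write $P=w_{i-1}$ and $Q=w_i=P+te_i$. We may assume $t\ne0$. Integration along $PQ$ gives $|\partial_iu(Q)-\partial_iu(P)|\le V|t|$.

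For $j\ne i$, let $R=P+te_j=Q+t(e_j-e_i)$. By Taylor's theorem on the sides of the triangle $PQR$, each of
$$\partial_iu(Q)-\frac{u(Q)-u(P)}t,\qquad(\partial_j-\partial_i)u(Q)-\frac{u(R)-u(Q)}t,\qquad\frac{u(R)-u(P)}t-\partial_ju(P)$$
is at most $V|t|/2$ in absolute value. Their sum is $\partial_ju(Q)-\partial_ju(P)$. Summing over $i$ proves the claim. □

**Theorem 2 (Attainment)** Let Assumption 2 hold. Put $\lambda=\log\kappa$ and $D=d^2\max\{1,1/\lambda\}$. Suppose that one of the following holds:

- $p=1$ and $A\ge\lambda$;
- $1<p<\varphi$ and $A>0$;
- $p=\varphi$ and $0<A\le\lambda D^{-1/\varphi}/4000$.

Then there is a $(\kappa,1)$-recursion such that, uniformly over $f\in\mathcal C_B$,
$$E_k=O\big(e^{-Ak^p}\big),\qquad E_k^*=O\Big(\exp\Big\{-10^{-6}\,\frac{d\lambda}D\Big(\frac\lambda A\Big)^{1/p}k^{1+1/p}\Big\}\Big).$$

*Proof.* Below, $C$ denotes constants depending only on $B$ and $d$.

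*Step 1: Construction.* Put $q=1+1/p$, $\Lambda=D\lambda\ge d^2$ and $\alpha=A(56D)^p/\Lambda$. For $m\ge1$ define
$$n_m=(5/4)^m,\quad J_m=\lceil n_m\rceil,\quad r_m=e^{-\alpha\Lambda n_m^p},\quad b_m=\tfrac d4\alpha^{-1/p}\Lambda n_m^q,\quad\varepsilon_m=e^{-b_m}.$$
Since $q\le2$, we have $b_{m+1}\le\frac{25}{16}b_m$. Choose $m_0\ge2$ such that
$$r_m\le1/(2B),\qquad\varepsilon_{m-1}\le r_m^{2d}\qquad(m\ge m_0).\tag{6}$$
The second inequality holds once $\alpha^q\le\frac2{25}n_m^{q-p}$. For $p<\varphi$ this is eventually true because $q>p$. For $p=\varphi$ it is true because $\alpha\le56^\varphi/4000<1/5$ and $5^{-\varphi}<2/25$.

The recursion is Algorithm 1, where $m_1\ge m_0$ is fixed in Step 3.

> **Algorithm 1**
>
> **Initialization:** Sample a fine grid. Use Lemma 4 to reach a point $c$ within $\varepsilon_{m_1}$ of $x^*$. Set $c_j=c$ for $m_0-1\le j\le m_1$.
>
> **for** epochs $m=m_0,m_0+1,\dots$ **do**
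>
> (a) Sample $\Pi\big(c_m+\frac j{dJ_m}r_me_i\big)$ for $1\le i\le d$ and $0\le j\le dJ_m$.
>
> (b) Sample $\Pi\big(w+\frac j{J_m}r_m^dv\big)$ for $(w,v)\in\mathcal T(c_{m-1},c_m)$ and $0\le j\le J_m$.
>
> (c) If $m\ge m_1$, apply Lemma 4 from $c_m$, with $S=e^{4\Lambda n_m}$ and $\varepsilon=\varepsilon_{m+1}$. Call the last point $c_{m+1}$.
>
> **end**

Each center $c_m$ occupies a fixed position in the history, so the steps in (a) and (b) are 1-Lipschitz.

The initialization can achieve any accuracy $\varepsilon>0$. If $f,g\in\mathcal C_B$ differ by at most $\delta$ on a grid of mesh $a$, quadratic growth gives
$$\|x^*(f)-x^*(g)\|\le\sqrt{B(\delta+Ca)}\le\frac\varepsilon2+\frac{B(\delta+Ca)}{2\varepsilon}.$$
For small $a$ this is an inequality of the form (5).

We prove by induction that $\|c_m-x^*(f)\|\le\varepsilon_m$ for all $f\in\mathcal C_B$. Assume this for all centers up to some $m\ge m_1$. By (6), the points of stages (a) and (b) in each epoch $j\le m$ lie within $2r_j\le1/B$ of $x^*(f)$, so the projections are inactive. It remains to verify (5) at stage (c) of epoch $m$.

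*Step 2: Measuring an old gradient and transporting it.* Let $f,g\in\mathcal C_B$, and let $\delta$ be the distance between their histories after stage (b). Put $u=g-f$ and $x^*=x^*(f)$. All points below belong to the run on $f$. Since $g$ is Lipschitz, $|u|\le C\delta$ at every point sampled so far.

Let $l$ be the largest integer with $\alpha n_l^p\le n_m$. Then $l\to\infty$ with $m$, and $m_0\le l\le m$ for large $m$. For $p=1$, the inequality $l\le m$ uses $\alpha\ge1$. Lemma 5, applied to stage (a) of epoch $l$, gives
$$\|\nabla u(c_l)\|\le C\big(17^{dJ_l}\delta/r_l+(4r_l)^{dJ_l}\big).$$

For $l\le j\le m$, put $T_j=17^{J_j}\delta+(4r_j^d)^{J_j+1}$. On the lines of stage (b) of epoch $j$, Lemma 5 bounds the second derivative of $u$ by $CT_j/r_j^{2d}$ for $|t|\le r_j^d$. By (6), $\|c_j-c_{j-1}\|\le2r_j^{2d}\le r_j^d$. Lemma 6 therefore gives
$$\|\nabla u(c_j)-\nabla u(c_{j-1})\|\le CT_j.$$
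The factor $r_j^{-2d}$ has cancelled, which is the purpose of the triangles.

The base points of stage (b) in epoch $m$ lie within $\varepsilon_{m-1}$ of $x^*$. Second derivatives in the directions $e_j$ and $e_j-e_i$ determine the Hessian, and the third derivatives of $u$ are bounded. The Hessian entries of $u$ are thus at most $C(T_m/r_m^{2d}+\varepsilon_{m-1})$ on the segment $[c_m,x^*]$. Consequently,
$$\|\nabla u(x^*)-\nabla u(c_m)\|\le C(T_m+\varepsilon_m\varepsilon_{m-1}).$$
Adding these estimates, we obtain
$$\|\nabla u(x^*)\|\le C\big(m\,17^{dJ_m}r_l^{-1}\,\delta+m(4r_l)^{dJ_l}+\varepsilon_m\varepsilon_{m-1}\big).\tag{7}$$

*Step 3: Closing the induction.* We bound the three terms of (7) as $m\to\infty$.

First, $r_l^{-1}\le e^{\Lambda n_m}$, $\log17<3$ and $d\le\Lambda$. The coefficient of $\delta$ is therefore $o(e^{4\Lambda n_m})$.

Second, maximality of $l$ gives $n_l\ge\frac45(n_m/\alpha)^{1/p}$. Since $(4/5)^{p+1}>1/2$,
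$$dJ_l\log(1/r_l)\ge d\alpha\Lambda n_l^{p+1}\ge2b_m.$$
Hence $m(4r_l)^{dJ_l}\le e^{-(2-o(1))b_m}=o(\varepsilon_{m+1})$.

Third, $b_m+b_{m-1}\ge\frac{41}{25}b_m$ and $\frac{41}{25}>\frac{25}{16}$, so $\varepsilon_m\varepsilon_{m-1}=o(\varepsilon_{m+1})$.

The $m$-th centers of the two runs differ by at most $\delta$, so $\|x^*(f)-x^*(g)\|\le2\varepsilon_m+\delta$. If $\delta\ge\varepsilon_m$, this already proves (5). Otherwise the two minimizers are within $3\varepsilon_m$ of each other. Quadratic growth gives $v^T\nabla^2g(x^*(g))v\ge2\|v\|^2/B$, so for large $m$ Taylor's theorem yields
$$\|x^*(f)-x^*(g)\|\le C\|\nabla g(x^*(f))\|=C\|\nabla u(x^*)\|.$$
Together with (7), this proves (5) for all $m$ beyond a threshold. The threshold does not depend on $f$, $g$ or $m_1$. Choosing $m_1$ beyond it completes the induction.

*Step 4: Counting iterations.* Stages (a) and (b) take at most $3d^2n_m+O(1)$ steps, and stage (c) at most $8Dn_m+O(1)$. Since $\sum_{j\le m}n_j\le5n_m$, an iteration $k$ in a sufficiently late epoch $m$ satisfies $k\le56Dn_m$. Every point of that epoch is within $2r_m$ of $x^*$, so
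$$E_k\le2\exp\{-\alpha\Lambda(k/(56D))^p\}=2e^{-Ak^p}.$$
The center $c_m$ has already been sampled, so $(E_k^*)^2\le B(f(c_m)-f(x^*))\le C\varepsilon_m^2$. Finally,
$$b_m\ge\frac1{4\cdot56^{1+q}}\,\frac{d\lambda}D\Big(\frac\lambda A\Big)^{1/p}k^q,$$
and $4\cdot56^3<10^6$. □

For $\kappa\ge e$ we have $D=d^2$. In that range, the bound on $E_k^*$ matches Theorem 1(ii) with $M=1$ in its dependence on $k$, $\kappa$, $A$ and $d$, up to an absolute factor in the exponent. The case $p=1$ shows that the power $k^2$ in Theorem 1(i) is sharp.

The two theorems can also be compared within a single model. By Section 3.1, a sufficiently large $B$ covers the paths of (1) with a unique nondegenerate interior minimizer, apart from a set of arbitrarily small probability.

## 5 CONSEQUENCE FOR THE SIMULATION BUDGET

Algorithm 1 is an existence result: it uses exact arithmetic and an infimum over $\mathcal C_B$. We therefore report no experiments, and instead record what it gives through error propagation.

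Suppose a budget of $W$ replications is divided equally among $k$ iterations. With an exact recursion of linear rate $\ell\in(0,1)$, inequality (2) leads to a bound of the form $\ell^k+(\kappa L_f)^kW^{-1/2}$, up to powers of $k$. When $\kappa>1$, optimizing this bound gives a power of $W$ strictly worse than $W^{-1/2}$. The faster recursion removes that loss.

**Corollary 1** Let Assumption 2 hold. Suppose that, given the past, the replications at each point are independent and unbiased, with variance at most $\sigma^2$. Run the recursion of Theorem 2 with $p=\varphi$ for $k=\lceil(\log W/(2A))^{1/\varphi}\rceil$ iterations, averaging $\lfloor W/k\rfloor$ replications at each point. Then
$$\mathbb E\|X_k-x^*\|\le W^{-1/2}\exp\{O((\log W)^{1/\varphi})\}.$$

*Proof.* By (2) and Theorem 2,
$$\mathbb E\|X_k-x^*\|\le O(e^{-Ak^\varphi})+k(\kappa L_f)^k\sigma\lfloor W/k\rfloor^{-1/2}.$$
Substituting $k$ gives the result. □

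The corollary uses no contraction property. We do not claim that its subpolynomial factor is statistically optimal.

## 6 CONCLUSIONS

For search recursions that are uniformly Lipschitz in their history, linear convergence is not the limit on regular analytic objectives. The number of correct digits can grow like $k^\varphi$ along the whole sequence of iterates, or like $k^2$ at the best sampled point. At an interior minimizer of the Gaussian-correlation model, neither power can be increased. In particular, convergence of any order greater than one is impossible there.

Two questions remain open. At $p=\varphi$, with $M=1$ and $\kappa\ge e$, we locate the best coefficient of $k^\varphi\log\kappa$ only between the orders $d^{-2/\varphi}$ and $d^{-1/\varphi}$. Our construction also needs $B$, and we have not shown that one recursion attains the rate on all classes $\mathcal C_B$ simultaneously.
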